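# On relaxation factors beyond two in the proximal point algorithm in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We allow the factors $\rho_n$ of the relaxed proximal point algorithm to exceed 2, so that the classical hypothesis $\sum_n\rho_n(2-\rho_n)=+\infty$ concerns a signed series. Suppose that $\rho_n\to2$, that the errors are summable, and that the step sizes are bounded away from zero and of bounded variation. The hypothesis then still gives weak convergence for every maximal monotone operator with a zero, provided the partial sums never fall by more than some $D<D^*=3.090\ldots$. The constant $D^*$, defined by a Bessel equation, is the best possible: for each $D>D^*$ we construct an unbounded orbit. If factors near zero are admitted as well, convergence can fail for every $D>0$.

**Keywords:** maximal monotone operator, proximal point algorithm, over-relaxation, sharp constant, counterexample

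## 1. Introduction

Let $H$ be a real Hilbert space and $A$ a maximal monotone operator on $H$ with nonempty zero set $S$. For $c>0$ we write $J_c=(I+cA)^{-1}$ and $T_c=2J_c-I$. The relaxed proximal point algorithm (RPPA) looks for a point of $S$ by the iteration

$$x_{n+1}=(1-\rho_n)x_n+\rho_nJ_{c_n}x_n+e_n,\tag{1.1}$$

with factors $\rho_n>0$, step sizes $c_n>0$ and errors $e_n$. We put

$$\sigma_n=\rho_n(2-\rho_n).$$

Rockafellar [1] treated $\rho_n=1$, and Eckstein and Bertsekas [2] treated $\delta\le\rho_n\le2-\delta$. For factors in $(0,2)$, weak convergence already follows from

$$\sum_n\sigma_n=+\infty.\tag{1.2}$$

With a constant step size and no errors this is a case of Reich's theorem [3]. Marino and Xu [4], and by a shorter argument Wang and Wang [5, Theorem 7], proved it under the conditions

$$\sum_n\|e_n\|<\infty,\qquad \inf_nc_n>0,\qquad \sum_n|c_{n+1}-c_n|<\infty.\tag{1.3}$$

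One aim of [5] is to widen the admissible range of $\rho_n$. Condition (1.2) makes sense for arbitrary factors, and a factor above 2 simply contributes a negative term. We ask whether [5, Theorem 7] survives such terms.

Factors above 2 are known to be usable under extra assumptions on $A$ [6], in particular for subdifferentials [7]. The closest work is that of Combettes and Madariaga [8], who use random factors and impose the sign condition on the expectation of $\sigma_n$ only. Their conclusions hold almost surely for a fixed operator, so they do not say which individual sequences work for all operators. In the negative direction, rotations exclude constant factors $\rho\ge2$, as well as factors in $(0,2)$ with $\sum_n\sigma_n<\infty$; see [9] for a recent version. Linear operators cannot settle our question, as we recall in Section 4.

We say that $(\rho_n)$ has *drawdown at most $D$* if

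$$\sum_{k=m}^n\sigma_k\ge-D\qquad\text{for all }m\le n.$$

Drawdown zero means that no factor exceeds 2. Let $I_l$ be the modified Bessel function of order $l$, and let $D^*=3.090\ldots$ be the positive solution of

$$I_1'(D^*/2)=I_1(D^*/2).\tag{1.4}$$

We show that (1.2) and (1.3) imply weak convergence if the drawdown is at most $D<D^*$ and the factors are eventually close enough to 2 (Theorem 6). The excesses $(\rho_n-2)^+$ need not be summable, and the series may diverge arbitrarily slowly. For every $D>D^*$ the statement is false, even when $\rho_n\to2$ (Theorem 7). If small factors are allowed too, it is false for every $D>0$ (Theorem 8).

The weights in our convergence proof are a time-varying form of the multipliers of Zames and Falb [10] and Willems and Brockett [11]. In the examples we prescribe an orbit and then interpolate an operator, as in performance estimation [12]. Cyclically symmetric orbits were used in this way for the heavy-ball method in [13].

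## 2. Some lemmas

The first two lemmas are known.

**Lemma 1** ([5, Lemmas 1 and 4]). *Each $T_c$ is nonexpansive, and $\|T_sx-T_cx\|\le|1-s/c|\,\|x-T_cx\|$ for $s,c>0$ and $x\in H$.*

**Lemma 2** (see [14]).

(1) *If nonnegative sequences satisfy $L_{n+1}\le(1+\tau_n)L_n-a_n$ and $\sum_n\tau_n<\infty$, then $(L_n)$ converges and $\sum_na_n<\infty$.*

(2) *If $\inf_nc_n>0$, $x_n-J_{c_n}x_n\to0$, and $\lim_n\|x_n-z\|$ exists for each $z\in S$, then $(x_n)$ converges weakly to a point of $S$.*

Part (2) combines Opial's lemma with the sequential weak-strong closedness of the graph of $A$.

Given vectors $x_n$ and factors $\rho_n>0$, we set

$$\beta_n=\frac{2-\rho_n}{\rho_n}=\frac{\sigma_n}{\rho_n^2},\qquad w_n=x_{n+1}+\beta_n(x_{n+1}-x_n).\tag{2.1}$$

Then (1.1) is equivalent to $w_n=T_{c_n}x_n+2e_n/\rho_n$. An *exact orbit* is a sequence satisfying (1.1) with $c_n=1$ and $e_n=0$.

**Lemma 3.** *Let $\theta\le1$, and suppose that $\|w_n\|\le\theta\|x_n\|$ and $\|w_n-w_m\|\le\theta\|x_n-x_m\|$ for all $n,m$. Then $(x_n)$ is an exact orbit of a maximal monotone operator $A$ with $0\in A0$. If $\theta<1$, then $A$ can be taken Lipschitz and strongly monotone.*

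*Proof.* By the Kirszbraun–Valentine theorem [14], the map $0\mapsto0$, $x_n\mapsto w_n$ extends to a $\theta$-Lipschitz map $T:H\to H$. The map $(I+T)/2$ is firmly nonexpansive, so by Minty's theorem [14] it is the resolvent of a maximal monotone operator $A$. If $(y,v)$ is a difference of two points of the graph of $A$, then $\|y-v\|\le\theta\|y+v\|$, that is,

$$2(1+\theta^2)\langle y,v\rangle\ge(1-\theta^2)(\|y\|^2+\|v\|^2).$$

This gives the last assertion. ∎

On the unit circle we write

$$u=e^{\mathrm i\omega},\qquad t=\sin^2(\omega/2),\qquad \hat\psi(l)=\frac1{2\pi}\int_0^{2\pi}\psi\,u^{-l}\,d\omega .$$

For a continuous function $\psi$ with real Fourier coefficients, let

$$\operatorname{gap}\psi=\hat\psi(0)-\sup_{l\ne0}\hat\psi(l).$$

The gap is positively homogeneous, superadditive, and 2-Lipschitz for the uniform norm. Since $\hat\psi(l)\to0$, it is at most $\hat\psi(0)$. The Fourier coefficients of $e^{-dt}$ at $\pm l$ are

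$$p_l(d)=e^{-d/2}I_l(d/2),\qquad I_l(s)=\sum_{j\ge0}\frac{(s/2)^{2j+l}}{j!\,(j+l)!}.$$

**Lemma 4.** *Equation (1.4) has exactly one positive solution, and $2<D^*<4$. Moreover:*

(1) *for each compact $\Omega\subset(0,D^*)$ there is $\eta_0\in(0,1]$ such that $p_l'\ge2\eta_0p_l$ on $\Omega$ for all $l\ge1$;*

(2) *if $D>D^*$, then $\operatorname{gap}(e^{-Dt}\cos\omega)>0$.*

*Proof.* The power series gives $sI_l'(s)>lI_l(s)$. Hence $g=I_1'/I_1$ exceeds 1 on $(0,1]$. Bessel's equation gives $g'=1+s^{-2}-g/s-g^2$, so $g'=(1-s)/s^2<0$ wherever $g=1$. Also

$$I_1(2)-I_1'(2)=\sum_{j\ge0}\frac{1/2-j}{j!\,(j+1)!}=\frac12-\frac14-\frac18-\frac5{288}-\cdots>0.$$

Thus $g-1$ has a single zero, which lies in $(1,2)$. It follows that $p_1'$ is positive on $(0,D^*)$ and negative on $(D^*,\infty)$. For $l\ge2$ and $d<D^*$ we have $p_l'(d)/p_l(d)\ge l/d-1/2\ge2/D^*-1/2>0$. This proves (1).

The function in (2) has coefficient $p_1(D)$ at $0$, and coefficient $(p_{l-1}(D)+p_{l+1}(D))/2$ at $\pm l$ for $l\ge1$. Since $I_l(s)$ decreases in $l\ge0$ [15, §10.37], its gap is

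$$p_1(D)-\tfrac12\big(p_0(D)+p_2(D)\big)=-2p_1'(D)>0.\qquad∎$$

Let $\mathcal H\cong\ell^2$ be the real Hilbert space with orthonormal basis $(u^l)_{l\in\mathbb Z}$. Multiplication by $u$ is an isometry of $\mathcal H$. Consequently, if $w=u(x-y)$ and $w'=u(x'-y')$, then

$$\|x-x'\|^2-\|w-w'\|^2=2\langle y-y',x-x'\rangle-\|y-y'\|^2.\tag{2.2}$$

To a path $\varphi_\tau$ in $\mathcal H$, a real function $v(\tau)$ and a number $\lambda\ge0$ we associate

$$\zeta_\tau=\dot\varphi_\tau+\lambda\varphi_\tau+\tfrac14v(\tau)(1-\bar u)\varphi_\tau,\qquad \psi_\tau=-2\zeta_\tau\overline{\varphi_\tau},\tag{2.3}$$

where the dot is the derivative in $\tau$. The last lemma turns such a path into a candidate orbit.

**Lemma 5.** *Let $\varphi_\tau\in\mathcal H$ be trigonometric polynomials of degree at most $K$, bounded, Lipschitz and piecewise $C^1$ in $\tau$. Let $v$ be bounded and piecewise continuous. For a grid with $0\le\delta_n:=\tau_{n+1}-\tau_n\le\delta$, where $\delta$ is small, put*

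$$\rho_n=1+\Big(1-\int_{\tau_n}^{\tau_{n+1}}v\Big)^{1/2},\qquad x_n=e^{\lambda\tau_n}u^n\varphi_{\tau_n},\qquad y_n=x_n-\bar uw_n .$$

*Then $\sigma_n=\int_{\tau_n}^{\tau_{n+1}}v$, the frequencies of $y_n$ lie in $[n-K-1,n+K]$, and*

$$y_n=-e^{\lambda\tau_n}u^n\int_{\tau_n}^{\tau_{n+1}}\big(\zeta_\tau+O(\delta)\big)\,d\tau,\tag{2.4}$$

$$2\langle y_n,x_m\rangle=e^{2\lambda\tau_n}\int_{\tau_n}^{\tau_{n+1}}\big(\hat\psi_\tau(m-n)+O(\delta)\big)\,d\tau.\tag{2.5}$$

*The implied constants do not depend on $n$, $m$ or the grid.*

*Proof.* The value of $\sigma_n$ follows from $\sigma_n=1-(\rho_n-1)^2$. With $\phi_n=e^{\lambda\tau_n}\varphi_{\tau_n}$, formula (2.1) gives

$$y_n=-u^n\big(\phi_{n+1}-\phi_n+\beta_n(\phi_{n+1}-\bar u\phi_n)\big).$$

This locates the frequencies. It also yields (2.4), because $\beta_n=\sigma_n/4+O(\delta_n^2)$.

If $|m-n|>2K+1$, then $\langle y_n,x_m\rangle$ and $\hat\psi_\tau(m-n)$ both vanish. Otherwise $x_m=e^{\lambda\tau_n}u^m(\varphi_\tau+O(\delta))$ for $\tau\in[\tau_n,\tau_{n+1}]$, and (2.5) follows from (2.4). ∎

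## 3. Convergence below the critical drawdown

The proof of [5, Theorem 7] uses that the distance to a zero and the residual $\|x_n-J_{c_n}x_n\|$ decrease up to summable terms. Both can grow when $\rho_n>2$. We replace them by a quantity which is approximately

$$\eta\|x_n-z\|^2+\sum_{l\ge1}\big(p_l'(d_n)-\eta p_l(d_n)\big)\|x_n-x_{n+l}\|^2,$$

where $z\in S$ and $d_n$ records how far the series has fallen. By Lemma 4, the weights are positive for small $\eta$ as long as $d_n$ stays in a compact part of $(0,D^*)$.

**Theorem 6.** *For every $D\in[0,D^*)$ there is $\varepsilon>0$, depending only on $D$, with the following property. Suppose that*

(a) *$(e_n)$ and $(c_n)$ satisfy (1.3);*

(b) *$\sum_n\rho_n(2-\rho_n)=+\infty$;*

(c) *$(\rho_n)$ has drawdown at most $D$;*

(d) *$|\rho_n-2|\le\varepsilon$ for all large $n$.*

*Then every sequence satisfying (1.1) converges weakly to a zero of $A$.*

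*Proof.* We verify the hypotheses of Lemma 2(2). Fix $z\in S$ and translate so that $z=0$. After discarding finitely many terms, we may assume that (d) holds for all $n$ and that $\sum_n\|e_n\|\le1$. We take $\varepsilon\le1/4$, so that

$$|\beta_n|\le|\rho_n-2|\le|\sigma_n|\le3\varepsilon<1.$$

The letter $C$ denotes constants $\ge1$ that depend only on $D$ and may change from line to line. Put $r_n=1+\|x_n\|^2$. From $\|x_{n+1}\|\le(1+\varepsilon)\|x_n\|+\|e_n\|$ we get

$$r_{n+k}\le3(25/16)^kr_n.\tag{3.1}$$

This bound justifies the rearrangements and termwise differentiations of series below.

Let $\Omega=[(D^*-D)/2,(D^*+D)/2]$ and define

$$d_0=\min\Omega,\qquad d_{n+1}=\max\{d_0,\,d_n-\sigma_n\},\qquad \nu_n=d_{n+1}-d_n+\sigma_n .$$

Then $d_n=d_0+\max_{m\le n}\big(-\sum_{m\le k<n}\sigma_k\big)$, which lies in $\Omega$ by (c). We also have $|d_{n+1}-d_n|\le|\sigma_n|$ and $0\le\nu_n\le|\sigma_n|$, while (b) gives $\sum_n\nu_n=\infty$.

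Take $\eta_0$ from Lemma 4 and let $\eta$ be either $\eta_0$ or $\eta_0/2$. Put $h_0=\eta$ and $h_l=p_l'-\eta p_l$ for $l\ge1$. Lemma 4 and the power series of $I_l$ give

$$\frac{C^{-l-1}}{l!}\le h_l(d)\le\frac{C^{l+1}}{l!}\qquad(d\in\Omega,\ l\ge0).\tag{3.2}$$

**Step 1. A linear model of the orbit.** Let $\mathcal F$ be the real vector space with basis $b_0,b_1,\dots$. Define linear maps $\Phi:\mathcal F\to H$ and $U,G,R:\mathcal F\to\mathcal F$ by

$$\Phi b_n=x_n,\qquad Ub_n=b_{n+1}+\beta_n(b_{n+1}-b_n),\qquad G=\frac{I-U}2,\qquad R=\frac{I+U}2 .$$

Then $\Phi Ub_n=w_n$ and $b_{n+1}=(I-\rho_nG)b_n$. Write

$$|f|=\|\Phi f\|,\qquad [f,g]=\langle\Phi f,\Phi g\rangle-\langle\Phi Uf,\Phi Ug\rangle,\qquad [f]=[f,f].$$

The form $[\cdot]$ need not be positive. Expanding squares gives

$$|(I-\rho_nG)f|^2=|f|^2-\sigma_n|Gf|^2-\tfrac{\rho_n}2[f],\qquad |Rf|^2=|f|^2-|Gf|^2-\tfrac12[f].\tag{3.3}$$

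For $0\le d\le4$ set

$$N_d(f)=e^{-d}\sum_{j\ge0}\frac{d^j}{j!}|R^jf|^2,\qquad \Delta_d(f)=e^{-d}\sum_{j\ge0}\frac{d^j}{j!}[R^jf].$$

Clearly $N_d(f)\ge e^{-4}|f|^2$. The second identity in (3.3) gives

$$\partial_dN_d(f)=-N_d(Gf)-\tfrac12\Delta_d(f).\tag{3.4}$$

Let $d=d_n$ and $d'=d_{n+1}$. Using the first identity in (3.3), and then (3.4) twice, we obtain

$$\begin{aligned}N_d(f)-N_{d'}\big((I-\rho_nG)f\big)={}&\nu_nN_{d'}(Gf)+\int_{d'}^d(d-s)N_s(G^2f)\,ds\\&+\frac{\rho_n}2\Delta_{d'}(f)+\frac12\int_{d'}^d\big((d-s)\Delta_s(Gf)-\Delta_s(f)\big)\,ds .\end{aligned}$$

The first integral is at least $\frac12e^{-4}(d-d')^2|G^2f|^2$, whichever of $d,d'$ is larger. We apply this to $f=Gb_n$ and $f=b_n$, and note that $\sigma_n^2\le2(d-d')^2+2\nu_n$. For

$$V_n=N_{d_n}(Gb_n)+\eta N_{d_n}(b_n)$$

the result is

$$\begin{aligned}V_n-V_{n+1}\ge{}&C^{-1}\big(\nu_n|Gb_n|^2+\sigma_n^2|G^2b_n|^2\big)+\Delta_{d_{n+1}}(Gb_n)+\eta\Delta_{d_{n+1}}(b_n)\\&-C|\sigma_n|\max_{a\in\{0,1,2\},\ 0\le s\le4}|\Delta_s(G^ab_n)|.\end{aligned}\tag{3.5}$$

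**Step 2. Reduction to pairs of iterates.** Put

$$Q(n,0)=\|x_n\|^2-\|w_n\|^2,\qquad Q(n,l)=\|x_n-x_{n+l}\|^2-\|w_n-w_{n+l}\|^2\quad(l\ge1).$$

Thus $Q(n,0)=[b_n]$ and $Q(n,l)=[b_n-b_{n+l}]$. For a finite real sequence $f=(f_i)$, let $\gamma_f(i,0)=f_i\sum_jf_j$, and let $\gamma_f(i,l)=-f_if_{i+l}$ for $l\ge1$. By polarization,

$$\Big[\sum_if_ib_{n+i}\Big]=\sum_{i,l\ge0}\gamma_f(i,l)\,Q(n+i,l).\tag{3.6}$$

We shall use the notation

$$s_{n,k}=\max_{n\le j\le n+k}|\sigma_j|,\qquad W_{n,k}=\max_{i+l\le k}|Q(n+i,l)|.$$

Let $P_{a,j}$ be the coefficient sequence of the polynomial $\big(\frac{1-u}2\big)^a\big(\frac{1+u}2\big)^j$, of degree $k=a+j$. Its $\ell^1$ norm is at most 1. On the span of $b_n,\dots,b_{n+k}$, the map $U$ differs from the shift $b_i\mapsto b_{i+1}$ by at most $2s_{n,k}$ in the $\ell^1$ operator norm. Hence the coefficients of $G^aR^jb_n$ in $b_n,\dots,b_{n+k}$ differ from $P_{a,j}$ by at most $(1+2s_{n,k})^k-1\le3^ks_{n,k}$ in $\ell^1$. By (3.6),

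$$\Big|[G^aR^jb_n]-\sum_{i,l}\gamma_{P_{a,j}}(i,l)Q(n+i,l)\Big|\le C^{k+1}s_{n,k}W_{n,k}.\tag{3.7}$$

In particular,

$$|\Delta_s(G^ab_n)|\le\sum_{k\ge0}\frac{C^{k+1}}{k!}W_{n,k}\qquad(a\le2,\ 0\le s\le4).\tag{3.8}$$

Define

$$\Gamma_d(i,l)=e^{-d}\sum_{j\ge0}\frac{d^j}{j!}\big(\gamma_{P_{1,j}}(i,l)+\eta\gamma_{P_{0,j}}(i,l)\big).$$

We claim that

$$|\Gamma_d(i,l)|+|\partial_d\Gamma_d(i,l)|\le\frac{C^{i+l+1}}{(i+l)!},\qquad \sum_{i\ge0}\Gamma_d(i,l)=h_l(d).\tag{3.9}$$

The bound holds because only $j\ge i+l-1$ contributes. For $l=0$, the identity follows by evaluating the polynomials at $u=1$. For $l\ge1$, the sum is minus the $l$th Fourier coefficient of

$$e^{-d}\sum_j\frac{d^j}{j!}(t+\eta)(1-t)^j=(t+\eta)e^{-dt},$$

and so it equals $p_l'(d)-\eta p_l(d)$.

Now put

$$B_n=\sum_{i,l\ge0}\Big(\sum_{j>i}\Gamma_{d_{n+i}}(j,l)\Big)Q(n+i,l).$$

The identity in (3.9) gives

$$\sum_{i,l}\Gamma_{d_{n+i}}(i,l)Q(n+i,l)=\sum_lh_l(d_n)Q(n,l)+B_{n+1}-B_n .$$

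We insert (3.7) and (3.8) in (3.5). We then replace $\Gamma_{d_{n+1}}(i,l)$ by $\Gamma_{d_{n+i}}(i,l)$, using (3.9) and $|d_{n+i}-d_{n+1}|\le(i+1)s_{n,i}$. This leads to

$$\begin{aligned}(V_n+B_n)-(V_{n+1}+B_{n+1})\ge{}&C^{-1}\big(\nu_n|Gb_n|^2+\sigma_n^2|G^2b_n|^2\big)\\&+\sum_lh_l(d_n)Q(n,l)-\mathcal E_n,\end{aligned}\tag{3.10}$$

where $\mathcal E_n=\sum_kC^{k+1}s_{n,k}W_{n,k}/k!$.

**Step 3. The remainder.** Let

$$Z_n=\sigma_n^2|G^2b_n|^2+\sum_lh_l(d_n)|Q(n,l)|,\qquad Y_n=\sum_{i\ge0}2^{-i}Z_{n+i}.$$

Fix $n,k$ and write $\Sigma=Z_n+\dots+Z_{n+k+1}$. We show that

$$W_{n,k}\le C^{k+1}k!\,\Sigma,\qquad s_{n,k}^2W_{n,k}\le C^{k+1}\Sigma.\tag{3.11}$$

The first bound follows from (3.2).

For the second, let $n\le j\le n+k$. The vectors $Gb_j$ and $G^2b_j$ are combinations of $b_j,b_{j+1},b_{j+2}$ with bounded coefficients of sum zero. So (3.6) and (3.2) give

$$|[Gb_j]|+|[G^2b_j]|\le C\Sigma .$$

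In particular, $|UG^2b_j|$ and $|G^2b_j|$ differ by at most $C\sqrt\Sigma$. Since

$$UG^2b_j=(1+\beta_j)G^2b_{j+1}-\beta_jG^2b_j,\qquad|\beta_j|\le\tfrac14,$$

each of $|G^2b_j|$ and $|G^2b_{j+1}|$ is at most twice the other plus $C\sqrt\Sigma$. Starting from an index at which $|\sigma_j|=s_{n,k}$, we deduce

$$s_{n,k}^2|G^2b_j|^2\le C^{k+1}\Sigma\qquad(n\le j\le n+k).$$

For $n\le j\le m\le n+k$, let $f=Gb_j-Gb_m=\sum_{j\le i<m}\rho_iG^2b_i$. Then

$$2[Gb_j,Gb_m]=[Gb_j]+[Gb_m]-[f],\qquad |[f]|\le|f|^2+|Uf|^2 .$$

Therefore $s_{n,k}^2|[Gb_j,Gb_m]|\le C^{k+1}\Sigma$. For $l\ge1$, the number $Q(n+i,l)$ is the sum of $\rho_j\rho_m[Gb_j,Gb_m]$ over $n+i\le j,m<n+i+l$. For $l=0$ we have $|Q(n+i,0)|\le C\Sigma$ directly. This proves (3.11).

Writing $sW=s^{1/3}(s^2W)^{1/3}W^{2/3}$ and using $\Sigma\le2^{k+1}Y_n$, we conclude that

$$\mathcal E_n\le\varepsilon^{1/3}\sum_k\frac{C^{k+1}}{(k!)^{1/3}}\,Y_n=\theta Y_n,\tag{3.12}$$

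where $\theta$ is $\varepsilon^{1/3}$ times a constant depending only on $D$.

**Step 4. A Lyapunov sequence.** Put $L_n=1+V_n+B_n-\theta Y_n$. We first bound $L_n$ from below.

Let $X(n,0)=\|x_n\|^2$, and let $X(n,l)=\|x_n-x_{n+l}\|^2$ for $l\ge1$. Formulas (3.6) and (3.7) also hold with $|\cdot|^2$ and $X$ in place of $[\cdot]$ and $Q$. Together with (3.1) they give

$$V_n=\sum_{j,l}\Gamma_{d_n}(j,l)X(n+j,l)+O(\varepsilon r_n).$$

By (2.1), $Q(n+i,l)$ differs from $X(n+i,l)-X(n+i+1,l)$ by at most $C^{i+l+1}\varepsilon r_n$. Since $|d_{n+i}-d_n|\le3i\varepsilon$, it follows from (3.9) that

$$B_n=\sum_{j,l}\Gamma_{d_n}(j,l)\big(X(n,l)-X(n+j,l)\big)+O(\varepsilon r_n).$$

Adding these formulas gives

$$V_n+B_n=\sum_lh_l(d_n)X(n,l)+O(\varepsilon r_n)\ge\eta\|x_n\|^2-C\varepsilon r_n.$$

Also $Y_n\le Cr_n$ by (3.1) and (3.2). Hence $L_n\ge\eta r_n/2$ if $\varepsilon$ is small.

Next, Lemma 1 and (3.1) yield

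$$Q(n,l)\ge-C^{l+1}r_n\Big(\|e_n\|+\|e_{n+l}\|+\frac{|c_{n+l}-c_n|}{\inf_jc_j}\Big).$$

By (a), the sum over $n$ of the bracket grows at most linearly in $l$. In view of (3.2), there is thus a summable sequence $\tau_n\ge0$ such that

$$\sum_lh_l(d_n)Q(n,l)\ge\sum_lh_l(d_n)|Q(n,l)|-\tau_nr_n .$$

Combining this with (3.10), (3.12) and $2Y_n-Y_{n+1}=2Z_n$, we get

$$L_{n+1}\le(1+2\tau_n/\eta)L_n-C^{-1}\nu_n|Gb_n|^2-(C^{-1}-2\theta)Z_n .$$

We now fix $\varepsilon$ so small that the lower bound for $L_n$ holds and $2\theta<C^{-1}$, for both values of $\eta$. By Lemma 2(1), $(L_n)$ converges, so $(x_n)$ is bounded, and

$$\sum_nZ_n<\infty,\qquad\sum_n\nu_n|Gb_n|^2<\infty .$$

Since $\sum_n\nu_n=\infty$, we have $\liminf_n|Gb_n|=0$.

**Step 5. Conclusion.** The numbers $W_{n,k}$ are now uniformly bounded, and they tend to zero for each fixed $k$. By dominated convergence, $B_n$, $Y_n$ and the right side of (3.8) tend to zero. Hence $(V_n)$ converges. As this holds for two values of $\eta$, both $N_{d_n}(Gb_n)$ and $N_{d_n}(b_n)$ converge.

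Integrating (3.4) from $0$ gives

$$e^{-4}|Gb_n|^2\le N_d(Gb_n)\le|Gb_n|^2+o(1),$$

uniformly for $0\le d\le4$. The limit of $N_{d_n}(Gb_n)$ is therefore zero, and $|Gb_n|\to0$. Since $\Phi Gb_n=x_n-J_{c_n}x_n-e_n/\rho_n$, the residuals tend to zero.

A second integration of (3.4) now gives $N_{d_n}(b_n)=\|x_n\|^2+o(1)$. Thus $\|x_n-z\|$ converges, and Lemma 2(2) applies. ∎

## 4. Divergence above the critical drawdown

Limits on relaxation are usually shown with linear examples, as in [9]. A standard argument shows that exact orbits of linear operators are of no use here. Let $T_1$ be linear, put $G=(I-T_1)/2$, and let $\Sigma_n=\sum_{k<n}\sigma_k$. On the unit circle,

$$|1-\rho_k(1-u)/2|^2=1-\sigma_kt\le e^{-\sigma_kt}.$$

By von Neumann's inequality [16], the norm of a polynomial in $T_1$ is at most its maximum modulus on the circle. So once $\Sigma_n>0$, the operator $\Pi_n=\prod_{k<n}(I-\rho_kG)$ satisfies $\|\Pi_n\|\le1$ and $\|\Pi_nG\|^2\le1/\Sigma_n$. Since $H=\ker G\oplus\overline{\operatorname{ran}G}$, condition (1.2) alone makes every exact orbit converge strongly.

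Nonlinear operators behave differently as soon as the drawdown may pass $D^*$.

**Theorem 7.** *Let $D>D^*$.*

(1) *Let $\varepsilon_n\ge0$ and $\sum_n\varepsilon_n=\infty$. There are factors with $|\rho_n-2|\le\varepsilon_n$, satisfying (1.2) and of drawdown at most $D$, and a maximal monotone operator on $\ell^2$ with a zero, for which an exact orbit satisfies $\|x_n\|\to\infty$.*

(2) *Let $E>D$ be sufficiently close to $D$, and let $M$ be sufficiently large. Repeat periodically $M$ factors equal to $1+\sqrt{1+D/M}$ followed by $M$ factors equal to $1+\sqrt{1-E/M}$. Then some Lipschitz, strongly monotone operator on $\mathbb R^{2M}$ has a nonconstant periodic exact orbit.*

*Proof.* The main task is to find a periodic path for which the function $\psi_\tau$ of (2.3) has positive gap.

Let $d(\tau)$ be the 1-periodic function equal to $2D|\tau|$ on $[-\frac12,\frac12]$. Let $\chi_0,\chi_1\ge0$ be continuous and 1-periodic, each with integral 1 over a period, and supported near $0$ and near $\frac12$ modulo 1, respectively. For $\kappa>0$ put

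$$g=\frac{\int_0^1(\chi_1(\tau)\cos\omega-\kappa)\,e^{-d(\tau)t}\,d\tau}{\int_0^1\chi_0(\tau)\,e^{-d(\tau)t}\,d\tau}.$$

As $\kappa\to0$ and the supports shrink, $g$ tends uniformly to $e^{-Dt}\cos\omega$. By Lemma 4(2), we can fix these data so that $\operatorname{gap}g\ge0$. Since $\operatorname{gap}(-\cos\omega)=0$, the function

$$\psi^0_\tau=\kappa+\chi_0(\tau)g-\chi_1(\tau)\cos\omega$$

has gap at least $\kappa$ for every $\tau$.

The choice of $g$ gives $\int_0^1e^{-d(\tau)t}\psi_\tau^0\,d\tau=0$. For a large constant $\Lambda$, the function

$$\mu_\tau=\Lambda-\int_0^\tau e^{-d(s)t}\psi^0_s\,ds$$

is therefore 1-periodic in $\tau$, even in $\omega$, and at least 1. Put

$$\varphi^0_\tau=\sqrt{\mu_\tau}\;e^{d(\tau)(1-\bar u)/4}.$$

This function has real Fourier coefficients, and $|\varphi^0_\tau|^2=\mu_\tau e^{d(\tau)t}$. With $v=-\dot d$ and $\lambda=0$, formula (2.3) gives $\psi_\tau=-\dot\mu_\tau e^{d(\tau)t}=\psi^0_\tau$.

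We now perturb these data. Let $\varphi_\tau$ be the Fourier partial sum of $\varphi^0_\tau$ of degree $K$. Let $v$ be 1-periodic, equal to $-2D$ on $(0,\frac12)$ and to $2E$ on $(\frac12,1)$. The second derivatives in $\omega$ of $\varphi^0_\tau$ and $\dot\varphi^0_\tau$ are uniformly bounded, so the partial sums of both converge uniformly in $(\tau,\omega)$. Hence, for large $K$, small $E-D>0$ and small $\lambda\ge0$,

$$\|\varphi_\tau\|\ge\tfrac12,\qquad\operatorname{gap}\psi_\tau\ge\kappa/2 .$$

Apply Lemma 5, and let $x$ be either $0$ or some $x_m$ with $m\ne n$. By (2.5) and (2.4),

$$2\langle y_n,x_n-x\rangle\ge\delta_ne^{2\lambda\tau_n}\big(\kappa/2-O(\delta)\big),\qquad\|y_n\|^2=\delta_ne^{2\lambda\tau_n}O(\delta).$$

For small $\delta$ we therefore have

$$\langle y_n,x_n-x\rangle\ge\|y_n\|^2,\tag{4.1}$$

with strict inequality when $\delta_n>0$. Since $\|y_n-y_m\|^2\le2\|y_n\|^2+2\|y_m\|^2$, formulas (2.2) and (4.1) give

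$$\|w_n\|\le\|x_n\|,\qquad\|w_n-w_m\|\le\|x_n-x_m\|.\tag{4.2}$$

For (1), take $\lambda>0$, $\tau_0=0$ and $\delta_n=\min\{\delta,\varepsilon_n/(2E)\}$. Then $\tau_n\to\infty$ and $|\rho_n-2|\le|\sigma_n|\le\varepsilon_n$. The partial sums $\sum_{k<n}\sigma_k=\int_0^{\tau_n}v$ tend to $+\infty$ and never fall by more than $D$. Moreover $\|x_n\|\ge e^{\lambda\tau_n}/2$. Lemma 3 supplies the operator.

For (2), take $\lambda=0$ and $\tau_n=n/(2M)$, $n\in\mathbb Z$. This gives the stated factors. Impose the relation $u^{2M}=1$ and declare $1,u,\dots,u^{2M-1}$ orthonormal. Then $(x_n)$ and $(y_n)$ become $2M$-periodic sequences in $\mathbb R^{2M}$, and multiplication by $u$ is still an isometry.

If $M>2K+1$, the norms of $x_n,y_n$ and the products $\langle y_n,x_m\rangle$ with $|m-n|\le M$ are unchanged. Thus (4.2) holds strictly for all distinct residues $n,m$, and in particular the $2M$ points are distinct. These are finitely many strict inequalities, so Lemma 3 applies with some $\theta<1$. ∎

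The two-valued schedules in (2) display the transition. When $D<D^*$, Theorem 6 shows that for every $E>D$ and all large $M$ they give weak convergence for every maximal monotone operator with a zero.

The condition $\sum_n\varepsilon_n=\infty$ in (1) cannot be weakened. Indeed, if $\sum_n(\rho_n-2)^+<\infty$, then the orbit is bounded, the excesses can be moved into the errors, and [5, Theorem 7] applies.

It remains to examine condition (d). Its lower bound cannot be replaced by $\rho_n>0$, however small the drawdown.

**Theorem 8.** *Let $D>0$ and $\varepsilon>0$. There is a periodic sequence of factors in $(0,2+\varepsilon]$, satisfying (1.2) and of drawdown at most $D$, for which some Lipschitz, strongly monotone operator on a Euclidean space has a nonconstant periodic exact orbit.*

*Proof.* A period consists of many short steps, one reflection, and many steps with factors slightly above 2. Choose a small $a\in(0,D/4)$ and an integer $k\ge a^{-6}$, and put

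$$\alpha=a/k,\qquad\kappa=a^6,\qquad D_0=4a(1-2\alpha).$$

Terms $O(a^j)$ have absolute constants and are uniform in $\omega$.

*The short steps.* Define polynomials in $u$ by $z_0=1$ and

$$z_j'=(1-\kappa)uz_j+a^4(1-j/k)\quad(j\le k),\qquad z_{j+1}=(1-\alpha)z_j+\alpha z_j'\quad(j<k).$$

With $g=1-\alpha+\alpha(1-\kappa)u$ we have

$$z_j=g^j+\alpha a^4\sum_{i<j}(1-i/k)g^{j-1-i}.$$

Here $g^j=1+O(a)$ for $j\le k$, and $|g^k|^2=e^{-D_0t}+O(a^6)$. Thus $z_j=1+O(a)$ and $z_k=g^k+a^5/2+O(a^6)$. The polynomial $f=(1-\kappa)z_k$ therefore satisfies

$$z_k'=uf,\qquad e^{D_0t}|f|^2=1+a^5+O(a^6).\tag{4.3}$$

The constant coefficient of $z_j$ decreases by $\alpha(1+O(a))$ at each step, so $\|z_i-z_j\|\ge a(1+O(a))|i-j|/k$. For $i\ne j$ and small $a$, it follows that

$$\|z_i'-z_j'\|^2=(1-\kappa)^2\|z_i-z_j\|^2+a^8(i-j)^2/k^2<\|z_i-z_j\|^2.\tag{4.4}$$

Write $z_j'=u(z_j-y_j')$, where $y_j'=\kappa z_j-a^4(1-j/k)\bar u$. Let $x$ be $u^{-l}$ or $u^lf$ with $l\ge1$, or any vector orthogonal to $\bar u,1,\dots,u^k$. In each case $\langle\bar u,x\rangle\ge0$ and $\langle z_j,z_j-x\rangle=1+O(a)$. Since $\langle\bar u,z_j\rangle=0$, we get

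$$2\langle y_j',z_j-x\rangle-\|y_j'\|^2\ge2\kappa(1+O(a))-O(a^8)\ge\kappa.\tag{4.5}$$

*The return to $z_0$.* By (4.3), the function

$$\psi^*=\frac{e^{D_0t}|f|^2-e^{2\kappa}}{\int_0^1e^{D_0ts}\,ds}=a^5(1+O(a))$$

has positive gap. Let $\mu_s$ solve $\partial_s\mu_s=D_0t\mu_s-\psi^*$ with $\mu_0=|f|^2$. Then $\mu_1=e^{2\kappa}$, and $\mu_s=1+O(a)$ for $0\le s\le1$. With $s(\tau)=3\tau^2-2\tau^3$ on $[0,1]$, put

$$\varphi^0_\tau=e^{-\kappa\tau}\sqrt{\mu_{s(\tau)}}\;e^{\mathrm i(1-s(\tau))\arg f},\qquad v=-D_0\dot s,\qquad\lambda=0.$$

The principal argument of $f$ is smooth and odd in $\omega$, so $\varphi^0_\tau\in\mathcal H$. For these data (2.3) gives

$$\operatorname{Re}\psi_\tau=-\partial_\tau|\varphi^0_\tau|^2-vt|\varphi^0_\tau|^2=e^{-2\kappa\tau}\big(2\kappa\mu_{s(\tau)}+\dot s(\tau)\psi^*\big).$$

Its gap is at least $\kappa$ for small $a$. We now fix $a$ and $k$.

Replace $\varphi^0_\tau$ by its Fourier partial sum $\varphi_\tau$ of a large degree $K\ge k$. Then $\operatorname{gap}\operatorname{Re}\psi_\tau\ge\kappa/2$. We still have $\varphi_0=f$ and $\varphi_1=1$, and $\zeta_\tau=-\kappa\varphi_\tau$ at $\tau=0$ and $\tau=1$.

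Apply Lemma 5 with $\delta=1/(M-1)$ and $\tau_n=(n-1)\delta$ for $1\le n\le M$. Pass to $\mathbb R^M$ by imposing $u^M=1$. Then $x_1=z_k'$ and $x_M=z_0$. We consider the cycle

$$z_0,\dots,z_k,\ x_1,\dots,x_{M-1},$$

with factors $2\alpha$ ($k$ times), then $2$, then $\rho_1,\dots,\rho_{M-1}$. The vector (2.1) attached to $z_j$ is $z_j'$.

The short steps contribute $4a(1-\alpha)>D_0$ to the series. The other steps contribute nonpositive terms with sum $-D_0$. So (1.2) holds, the drawdown is at most $D_0<D$, and all factors are at most $2+\varepsilon$ for large $M$.

*Interpolation.* By Lemma 3, it suffices to show that (2.2) is positive for every pair chosen from the cycle and the origin. Let $M\to\infty$, and recall that $y_n=O(\delta)$.

Pairs $z_i,z_j$ are covered by (4.4), and pairs $z_j,0$ by (4.5). Each $x_n$ with $1\le n<M$ is within $o(1)$ of a vector allowed in (4.5), so the value for $z_j,x_n$ is at least $\kappa-o(1)$. For $x_n,0$, formula (2.5) gives at least $\delta(\kappa/2-o(1))$.

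Finally, let $1\le n<m<M$ and $l=m-n$. If $l<M-2K-1$, the relation $u^M=1$ does not affect the relevant products. By (2.5) and the continuity of $\psi_\tau$, the value of (2.2) is

$$\delta\big(2\hat\psi_{\tau_n}(0)-\hat\psi_{\tau_n}(l)-\hat\psi_{\tau_n}(-l)+o(1)\big)\ge\delta(\kappa-o(1)).$$

If $l\ge M-2K-1$, then $\tau_n\to0$ and $\tau_m\to1$. Formula (2.4) gives $y_n=\kappa\delta(x_n+o(1))$, and likewise for $y_m$. The value of (2.2) is then $2\kappa\delta(\|x_n-x_m\|^2+o(1))$, where $\|x_n-x_m\|^2=2+O(a)+o(1)$.

These estimates are uniform over the pairs, so all values are positive for large $M$. ∎

We have not decided the boundary case $D=D^*$, nor found the critical drawdown under an intermediate restriction such as $\rho_n\ge1$.

**Abbreviations**

RPPA: relaxed proximal point algorithm.
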